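# A short proof of the equilibrium characterization of local solutions in linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Scheimberg showed that a feasible point of a linear bilevel program is a (strict) local solution exactly when it forms a (primal strict) equilibrium point of a penalized problem with each complementary vertex of the follower's dual polyhedron. We give a short direct proof. Necessity is read off the dual of one linear program, and sufficiency follows from one componentwise inequality. The strict and nonstrict cases are proved together, with no boundedness, nondegeneracy or Slater assumption. The same two steps also recover the characterization of the local solutions of the KKT reformulation.

**Keywords:** Linear bilevel programming, local solutions, equilibrium points, exact penalty, linear programming duality.

## 1 Introduction

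The subject of this note is the linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\
& \text{s.t.} & x \ge 0,\quad y \in \arg\max\{b^T y' : A_1 x + A_2 y' \le a,\ y' \ge 0\},
\end{array}
$$

in which the leader controls $x\in\mathbb R^{n_1}$, the follower controls $y\in\mathbb R^{n_2}$, and the matrices $A_1$ and $A_2$ have $m$ rows.

Writing the follower's KKT conditions gives a one-level problem $(P)$. Moving its complementarity constraint into the objective with weight $M$ gives a bilinear problem $P(M)$ (Refs. 1, 2). A local solution of $(P)$ need not yield a local solution of LBP. Campêlo and Scheimberg (Ref. 3, Theorem 3.4) characterized the local and the strict local solutions of LBP by means of the equilibrium points of $P(M)$. Their proof first relates LBP to $(P)$, then relates $(P)$ to $P(M)$, and finally handles strictness by an additional argument.

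The first of these links was later studied for convex followers under Slater's condition by Dempe and Dutta (Ref. 4). Chaipunya, Thirumulanathan and Dutta (Ref. 5, Theorem 2.8) prove a version for vertex multipliers and several followers, using limits of multipliers and a further constant rank condition. For the second link, exact penalization of one branch of a linear program with complementarity constraints appears in Ref. 6, Section 3.2. The only earlier proof of the whole characterization that we know is that of Ref. 3.

Our purpose is to prove this characterization without passing through $(P)$. The proof needs one short lemma and two textbook facts of linear programming. These are the facts that Ref. 3 already needs to describe the feasible set of LBP. The lemma uses a classical idea, namely that a penalty becomes exact once its weight exceeds a Lagrange multiplier (Refs. 7, 8), and we prove it in full.

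Section 2 fixes the notation. Section 3 proves the characterization and compares the argument with the original one. Section 4, which is not needed for the main theorem, applies the same steps to problem $(P)$.

## 2 Preliminaries

We use the notation of Ref. 3. Let $w$ be the follower's slack vector, $u$ the dual vector and $v$ the dual slack vector. Put $z=(x,y,w)$, $s=(0,v,u)$, $c=(c_1,c_2,0)$, $A=[A_1\ A_2\ I_m]$, and

$$
Z=\{z\ge 0: Az=a\},\qquad S=\{(0,v,u)\ge 0: A_2^Tu-v=b\}.
$$

The two auxiliary problems are

$$
\begin{array}{ll}
(P) & \max\{c^Tz : z\in Z,\ s\in S,\ s^Tz=0\},\\[2pt]
P(M) & \max\{F_M(z,s)=c^Tz-Ms^Tz : z\in Z,\ s\in S\}.
\end{array}
$$

Let $S_v$ be the vertex set of $S$. For $z\in Z$ and $s\in S$, write

$$
Z(s)=\{z'\in Z: s^Tz'=0\},\qquad S(z)=\{s'\in S: z^Ts'=0\},\qquad S_v(z)=S(z)\cap S_v .
$$

Since $z^Ts'\ge0$ on $S$, the set $S(z)$ is a face of $S$, so $S_v(z)$ is its vertex set.

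The slack $w$ is an affine function of $(x,y)$, so we may regard LBP as a problem in $z$. A feasible point $\bar z$ is a *local solution* if $c^Tz\le c^T\bar z$ for all feasible $z$ in some neighborhood of $\bar z$. It is a *strict* local solution if the inequality can be taken strict for $z\ne\bar z$. The same terms apply to $(P)$. On a convex set, a (strict) local maximizer of a linear function is a (unique) global maximizer, as one sees by restricting the function to segments.

We quote only the following two facts (Ref. 9, Chapters 7 and 8).

**(D)** If one of the linear programs

$$
\max\{q^T\xi: G\xi=g,\ H\xi\le h,\ \xi\ge0\},\qquad \min\{g^T\pi+h^T\mu: G^T\pi+H^T\mu\ge q,\ \mu\ge0\}
$$

has an optimal solution, then both do, and their values are equal.

**(V)** If a linear function attains its minimum on a polyhedron contained in the nonnegative orthant, then it does so at a vertex.

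For $z\in Z$ and $s\in S$, substituting for $v$ and $w$ gives

$$
0\le s^Tz=v^Ty+u^Tw=u^T(a-A_1x)-b^Ty. \tag{1}
$$

Thus $s^Tz$ is the follower's duality gap. By (D), $y$ is optimal for the follower exactly when this gap vanishes for some $s\in S$. By (V), such an $s$ can be chosen in $S_v$. Hence, for $z\in Z$,

$$
z \text{ is feasible for LBP}\iff S(z)\neq\emptyset\iff S_v(z)\ne\emptyset . \tag{2}
$$

## 3 Local Optimality

The following notions are taken from Ref. 3, Definition 3.1.

**Definition 3.1** *A pair $(\bar z,\bar s)\in Z\times S$ is an* **equilibrium point** *of $P(M)$ if, for all sufficiently large $M$,*

$$
\bar z\in\arg\max_{z\in Z}F_M(z,\bar s)\qquad\text{and}\qquad \bar s\in\arg\max_{s\in S}F_M(\bar z,s).
$$

*It is* **primal strict** *if the first maximizer is unique for all such $M$, and* **strict** *if both are.*

The lemma obtains a suitable penalty weight from a dual variable.

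**Lemma 3.1** *Let $s\in S$, and let $\bar z\in Z(s)$ be a (strict) local maximizer of $c^Tz$ on $Z(s)$. Then $(\bar z,s)$ is a (primal strict) equilibrium point.*

**Proof:** The set $Z(s)$ is convex, and $s^Tz\ge0$ on $Z$. So $\bar z$ is an optimal solution (the only one, in the strict case) of the linear program

$$
\max\{c^Tz: Az=a,\ s^Tz\le0,\ z\ge0\}.
$$

By (D), there are $\pi\in\mathbb R^m$ and a scalar $\mu\ge0$ with $c\le A^T\pi+\mu s$ and $a^T\pi=c^T\bar z$. Multiplying the inequality by any $z\in Z$, we obtain, for all $M>\mu$,

$$
F_M(z,s)\le c^T\bar z-(M-\mu)\,s^Tz\le c^T\bar z=F_M(\bar z,s). \tag{3}
$$

Equality throughout requires $s^Tz=0$ and $c^Tz=c^T\bar z$, which gives $z=\bar z$ in the strict case. Finally, $F_M(\bar z,s')\le c^T\bar z=F_M(\bar z,s)$ for every $s'\in S$, because $\bar z^Ts'\ge0$. ∎

We can now prove Theorem 3.4 of Ref. 3.

**Theorem 3.1** (Campêlo and Scheimberg) *For $\bar z\in Z$, the following are equivalent:*

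*(i) $\bar z$ is a (strict) local solution of LBP;*

*(ii) $S_v(\bar z)$ is nonempty, and each $s\in S_v(\bar z)$ makes $(\bar z,s)$ a (primal strict) equilibrium point of $P(M)$.*

**Proof:** Assume (i). By (2), $S_v(\bar z)\neq\emptyset$. For each $s\in S_v(\bar z)$, the set $Z(s)$ contains $\bar z$ and, again by (2), consists of feasible points of LBP. Lemma 3.1 therefore gives (ii).

Assume (ii). By (2), $\bar z$ is feasible. Every feasible $z$ close enough to $\bar z$ satisfies $\bar z\le 2z$: this holds by continuity in the positive coordinates of $\bar z$, and by $z\ge0$ in the others. Given such a $z$, use (2) to choose $s\in S_v(z)$. Then

$$
0\le s^T\bar z\le 2s^Tz=0, \tag{4}
$$

so $s\in S_v(\bar z)$. By (ii), for large $M$,

$$
c^Tz=F_M(z,s)\le F_M(\bar z,s)=c^T\bar z .
$$

In the primal strict case the inequality is strict unless $z=\bar z$. This proves (i). ∎

**Remark 3.1** In Ref. 3, the description (2) of the feasible set is followed by Lemmas 3.1–3.3, Corollary 3.2, Theorems 3.1 and 3.2, and a separate argument for strictness. The proof above saves the following steps.

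- Local solutions of $(P)$ are never considered, so neither intermediate equivalence is needed.
- The dual variable $\mu$ gives (3) on all of $Z$ at once. The original intersects $Z$ with a box, divides the vertices of that polytope into two classes, bounds a ratio over one class, and then removes the box.
- Strictness is the equality case of (3).
- We need not show that equilibrium points are complementary, which Ref. 3 does with an optimal basis and its reduced costs. The pairs in (ii) are complementary by definition.
- Inequality (4) replaces the separation argument used there to prove that $S(z)\subseteq S(\bar z)$ near $\bar z$.

**Remark 3.2** Some ingredients come from Ref. 3. The inclusion just mentioned is its Lemma 3.1, and our proof of sufficiency follows the plan used there for the strict case. The nonstrict form of our Lemma 3.1 amounts to one direction of its Theorem 4.1, which is deduced there from the analysis of $(P)$. Its Section 5 also mentions, without proof, that the linear program on $Z(s)$ is equivalent to its penalized version for large $M$. The simplification comes from proving this fact first, by duality, and applying it directly to LBP.

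## 4 Equilibrium points

We now recover the results of Ref. 3 on local solutions of $(P)$. Here we do need to know that equilibrium points are complementary (Ref. 3, Lemma 3.3). This also follows from (D).

**Lemma 4.1** *Every equilibrium point $(\bar z,\bar s)$ satisfies $\bar s^T\bar z=0$.*

**Proof:** By Definition 3.1, $\bar s$ minimizes $s^T\bar z$ over $S$. By (1), this says that $\bar u$ solves the follower's dual problem at $\bar x$. So (D) and (1) provide $z=(\bar x,y,w)\in Z$ with $\bar s^Tz=0$. Then $c^Tz=F_M(z,\bar s)\le c^T\bar z-M\bar s^T\bar z$ for all large $M$, which rules out $\bar s^T\bar z>0$. ∎

The next statement contains Theorems 3.2, 3.3 and 4.1 of Ref. 3.

**Theorem 4.1** *For $(\bar z,\bar s)\in Z\times S$, the following are equivalent, either with or without the words in parentheses:*

*(i) $(\bar z,\bar s)$ is a (strict) local solution of $(P)$;*

*(ii) $\bar z$ lies in $Z(\bar s)$ and maximizes $c^Tz$ there (uniquely, and $S(\bar z)=\{\bar s\}$);*

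*(iii) $(\bar z,\bar s)$ is a (strict) equilibrium point of $P(M)$.*

**Proof:** Assume (i). The convex sets $Z(\bar s)\times\{\bar s\}$ and $\{\bar z\}\times S(\bar z)$ contain $(\bar z,\bar s)$ and lie in the feasible set of $(P)$. So this pair maximizes the objective on each of them, uniquely in the strict case. The objective is constant on the second set, so uniqueness there means $S(\bar z)=\{\bar s\}$. This gives (ii).

Assume (ii). For $M>0$, the set of maximizers of $F_M(\bar z,\cdot)$ on $S$ is $S(\bar z)$. Together with Lemma 3.1, this gives (iii).

Assume (iii). By Lemma 4.1, $(\bar z,\bar s)$ is feasible for $(P)$. Every feasible pair $(z,s)$ close enough to it satisfies $\bar z\le2z$ and $\bar s\le2s$. As in (4), it follows that $s^T\bar z=\bar s^Tz=0$. Hence, for large $M$,

$$
c^Tz=F_M(z,\bar s)\le F_M(\bar z,\bar s)=c^T\bar z=F_M(\bar z,s).
$$

In the strict case the last two equalities force $s=\bar s$, and the inequality is strict unless $z=\bar z$. This gives (i). ∎

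Combining the nonstrict cases of Theorems 3.1 and 4.1 yields Theorem 3.1 of Ref. 3.

**Corollary 4.1** *The local solutions of LBP are the points $\bar z\in Z$ for which $\{\bar z\}\times S_v(\bar z)$ is a nonempty set of local solutions of $(P)$.*

**Remark 4.1** The condition $S(\bar z)=\{\bar s\}$ in Theorem 4.1 cannot be weakened to $S_v(\bar z)=\{\bar s\}$. Let the leader maximize $-x$, and let the follower maximize $y$ subject to $0\le y\le x$. Then $\bar z=0$ is a strict local solution of LBP, and $S(\bar z)=\{(0,t,1+t):t\ge0\}$ has the single vertex $\bar s=(0,0,1)$. The objective of $(P)$ is constant on $\{\bar z\}\times S(\bar z)$, so $(\bar z,\bar s)$ is not a strict local solution of $(P)$. Thus Corollary 3.4(iii) in the manuscript version of Ref. 3 needs $S(\bar z)$ in place of $S_v(\bar z)$. This does not affect the theorems proved above.
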